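# A Logarithmic Sharing Penalty for Packet Inter-Delivery Times over Channels of Unequal Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors that share an unreliable wireless channel must each keep the time between their packet deliveries below a threshold. Guo, Singh, Kumar and Niu modeled this as a risk-sensitive Markov Decision Process (MDP) and studied it when all failure probabilities vanish at the same order. For two clients, sharing then costs a single slot of threshold, and a modified least-time-to-go policy has the optimal order of cost. We determine how far these conclusions extend to failure probabilities that are fixed or of unequal orders.

For a fixed number $N$ of clients with failure probabilities $\epsilon^{a_1},\dots,\epsilon^{a_N}$ and arbitrary thresholds, we prove a lower bound on the cost of every policy. We also give an index policy that matches the bound whenever the risk parameter is below its critical value. For fixed, distinct $a_n$, the two bounds differ by a factor $\epsilon^{O(1)}$, uniformly in the thresholds and in small $\epsilon$. For fixed, distinct failure probabilities this is a constant factor. If some $a_n$ coincide, the $O(1)$ becomes doubly logarithmic in the thresholds.

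In particular, suppose the $a_n$ are distinct, the risk parameter is subcritical, and each client alone would be late with probability about $\epsilon^k$. Then the optimal cost is $\epsilon^{k+O(1)}(k/\ln k)^{\gamma}$ for an explicit $\gamma>N-1$. Thus the best policy loses $\Theta(\log k)$ slots to sharing, while the two-client modified least-time-to-go policy loses $\Omega(k)$.

**Keywords:** Wireless Sensor Networks; Scheduling; Packet Inter-Delivery Time; Age of Information; Lower Bounds

## 1. Introduction

A control loop closed over a wireless network is endangered by long gaps between measurements. The sensors in such a network seldom have equally good channels. In a vehicle, one may sit beside the access point and another behind the engine. A designer who gives each sensor a threshold suited to its own channel needs to know how much margin to add because the channel is shared.

Guo, Singh, Kumar and Niu [5] charge an exponential cost, with risk parameter $\theta$, for the time that clients spend at their inter-delivery thresholds $\tau_n$. They take failure probabilities $q_n=b_n\epsilon$ and let $\epsilon\to0$. For two clients with smaller threshold $\tau$, they show that the optimal cost is of order $\epsilon^{\tau-1}$, and that their modified-least-time-to-go (MLG) policy attains this order. A client with the channel to itself would achieve $\epsilon^{\tau}$, so sharing costs one slot, however large the thresholds are.

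We show that no policy can carry this bounded loss over to channels of unequal orders, or to fixed unequal channels. Suppose that $q_1<\dots<q_N$ are fixed and that $\theta$ is subcritical (Assumption 1). Let the thresholds be matched to the channels, so that $q_n^{\tau_n}=\Theta(e^{-k})$ for every $n$. Then, as $k\to\infty$, the optimal cost is
$$
\Theta\!\left(e^{-k}\Big(\frac{k}{\ln k}\Big)^{\gamma}\right),\qquad
\gamma=\sum_{n<N}\frac{\ln\dfrac{1-q_n}{q_N-q_n}}{\ln\dfrac{\ln q_n}{\ln q_n-\ln q_N}}>N-1 .
$$

The mechanism is the following. When a weak client suffers a long run of failures, the access point cannot keep retransmitting, because the risk of a waiting strong client grows faster than the run becomes unlikely. It must interrupt the run at geometrically spaced times. Each denominator above is the logarithm of a spacing ratio, and each numerator is the logarithm of the price of one interruption.

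Our general result covers all thresholds. We define a number $L^\star$ by a one-dimensional search. Theorem 1 bounds the cost of every history-dependent policy from below in terms of $L^\star$. Theorem 2 shows that a weighted least-time-to-go policy matches the bound for subcritical $\theta$. For fixed channels, the match is within a constant factor if the reliabilities are distinct, and within a polylogarithmic factor otherwise. The constants depend on $N$, and we make no claim about growing networks.

Section 2 discusses earlier work, and Sections 3 and 4 give the model. Section 5 defines $L^\star$. Section 6 proves the lower bound, and Section 7 analyzes the policy. Section 8 evaluates the penalty, and Section 9 concludes. Appendix A treats equal reliabilities.

## 2. Related Work

Guo et al. [5] is the closest work. The model, the cost and the idea of a high reliability limit are theirs. They obtain leading constants for two clients with failure probabilities of the same order. For more clients they give an algorithm that runs over the whole state space, and whose asymptotic optimality is conditional.

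Srivastava, Sinha and Jagannathan [10] have considered the same channel with one common age threshold $\tau$. They show that serving the oldest client gives the optimal exponential decay rate of the violation probability. Their upper and lower bounds differ by a factor of order $\tau^N$. Lin, Huang and Hsu [8] have bounded such decay rates for generalized round-robin scheduling of heterogeneous periodic sources.

Stolyar and Ramanan [11] have proved that the largest-weighted-delay-first rule optimizes the decay rate of weighted delays in a multiclass queue. The leading term of our index follows their idea. Yu and Scully [12] have gone beyond decay rates to optimal tail constants in the M/G/1 queue. The penalty studied here is also invisible at the level of decay rates. We know of no earlier result that identifies it.

With perfect channels, meeting all thresholds is the pinwheel problem of Holte et al. [6], which is NP-hard [7] and indeed PSPACE-complete [4] when $N$ is part of the input. That difficulty is absorbed into our constants.

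Giving links different orders and asking for a constant gap is a method of network information theory [1, 3]. Change of measure is a standard tool of large deviations [2].

## 3. System Model

An access point serves $N\ge2$ clients in slotted time. In each slot it schedules one client. A transmission by client $n$ fails with probability $q_n$, independently of the past, and the outcome is known at the end of the slot. Client $n$ has an integer threshold $\tau_n\ge1$. We write
$$
q_n=\epsilon^{a_n},\qquad a_1\ge\dots\ge a_N>0,\qquad 0<\epsilon\le\epsilon_0<1, \tag{1}
$$
and call $a_n$ the *order* of client $n$. Any fixed set of channels has this form: take $\epsilon=\epsilon_0=1/e$ and $a_n=\ln(1/q_n)$.

Clients of equal order are numbered by nondecreasing threshold. Client $n$ is *stronger* than client $m$, written $n\prec m$, if $a_n>a_m$. Let $r_m$ be the number of clients $n<m$ with $a_n=a_m$.

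## 4. Problem Formulation

We use the finite-state formulation called MDP-2 in [5]. The state $Y(t)\in\prod_n\{0,\dots,\tau_n\}$ evolves as
$$
Y_n(t+1)=\begin{cases}0&\text{if client } n \text{ has a delivery in slot } t,\\ \min\{Y_n(t)+1,\tau_n\}&\text{otherwise.}\end{cases} \tag{2}
$$
Client $n$ is *late* at time $t$ if $Y_n(t)=\tau_n$. Let $c(\mathbf y)$ be the number of late clients in state $\mathbf y$. A policy $\pi$ may be randomized and history-dependent. Its cost from the initial state $\mathbf x$ is
$$
J(\pi,\mathbf x)=\limsup_{T\to\infty}\frac1{\theta T}\ln \mathrm E_\pi\exp\Big(\theta\sum_{t<T}c(Y(t))\Big), \tag{3}
$$
where $\theta>0$. Let $J^\star=\inf_\pi J(\pi,\mathbf x)$. All our bounds hold for every $\mathbf x$.

The upper bound needs the following condition.

**Assumption 1.** $\beta:=\max_m e^{\theta(N-m+1)}\epsilon_0^{a_m}<1$.

For any $\theta$, this holds once $\epsilon_0$ is small. Apart from the boundary case $\beta=1$, it is also necessary for the cost at $\epsilon=\epsilon_0$ to vanish as the thresholds grow. Indeed, with probability at least $q_m^T$, none of the clients $m,\dots,N$ has a delivery in $T$ slots. Hence $J^\star\ge N-m+1+\theta^{-1}\ln q_m$ for all thresholds.

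Put $z^+=\max\{z,0\}$, $\lambda=\ln(1/\epsilon)$, $\lambda_0=\ln(1/\epsilon_0)$, and
$$
K=\min_n a_n\tau_n,\qquad 
\delta(u)=\begin{cases}1&\text{if the orders are distinct,}\\ \ln\ln(u+16)&\text{otherwise.}\end{cases}
$$

A *constant* may depend on $N$, the orders, $\epsilon_0$ and $\theta$, but **never on $\epsilon$ or the thresholds**. The same applies to $O(1)$ and to the phrase "large enough". The letter $C$ denotes a constant that may change from line to line. Since $e^z\le\epsilon^{-z/\lambda_0}$ for $z\ge0$, constant factors can be absorbed into $\epsilon^{\pm C}$.

## 5. Reduction to a Scalar Problem

For $n\prec m$, define
$$
\rho_{mn}=\frac{a_n}{a_n-a_m},\qquad W_{mn}=\frac{1-q_n}{q_m-q_n},\qquad 
\gamma_{mn}=\frac{\ln W_{mn}}{\ln\rho_{mn}},\qquad g_{mn}=\frac{\gamma_{mn}}{\lambda}.
$$
Here $\rho_{mn}$ will be the spacing ratio of the interruptions of client $m$ by client $n$, and $W_{mn}$ the price of each. Dropping subscripts, we have
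$$
W^{\log_\rho x}=x^{\gamma}=\epsilon^{-g\ln x}\qquad(x>0). \tag{4}
$$

**Lemma 1.** For $n\prec m$:

1. $1<\epsilon^{-a_m}\le W_{mn}\le C\epsilon^{-a_m}$, and hence $0\le g_{mn}-a_m/\ln\rho_{mn}\le C/\lambda$.
2. $\gamma_{mn}>1$, and $\gamma_{m'n}\ge\gamma_{mn}$ for $m'>m$.

*Proof.* The quantity $q_mW_{mn}=(1-q_n)/(1-q_n/q_m)$ lies between $1$ and $1/(1-\epsilon_0^{a_n-a_m})$. This gives statement 1.

For statement 2, let $F(z)=\ln(\exp(e^z)-1)$. Its derivative is $w/(1-e^{-w})$ with $w=e^z$, which is increasing and exceeds $1$. Since
$$
W_{mn}=\frac{e^{\lambda a_n}-1}{e^{\lambda(a_n-a_m)}-1},
$$
the number $\gamma_{mn}$ is the slope of the chord of $F$ between $\ln(\lambda(a_n-a_m))$ and $\ln(\lambda a_n)$. Both claims follow. ∎

Let $G_m=\sum_{n\prec m}g_{mn}+r_m/\lambda$. By Lemma 1, we can fix a constant $\Gamma$ with $G_m\le\Gamma$ for all $m$.

Given a target exponent $L\ge0$, define successively for $m=1,\dots,N$
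$$
h_m(u)=\sum_{n\prec m}g_{mn}\ln\Big(1+\frac{u}{1+s_n^+}\Big)+\frac{r_m}{\lambda}\ln(1+u),\qquad
s_m=a_m\tau_m-L-h_m(L). \tag{5}
$$
The *slack* $s_m=s_m(L)$ is what remains to client $m$ after it has met the target and paid for its interruptions. For $u\ge0$ and $b\ge1$, the nondecreasing function $h_m$ satisfies
$$
0\le h_m(u)\le G_m\ln(1+u),\qquad h_m(bu)\le h_m(u)+\Gamma\ln b. \tag{6}
$$

**Lemma 2.** There is a unique $L^\star>0$ with $\min_m s_m(L^\star)=0$. Moreover:

1. $\min_m s_m(L)\ge0$ if and only if $L\le L^\star$.
2. $|L-L^\star|\le|\min_m s_m(L)|$ for every $L\ge0$.
3. $K-\Gamma\ln(1+K)\le L^\star\le K$.

*Proof.* By induction on $m$, the function $s_m(L)+L$ is continuous and nonincreasing. The same is then true of $\min_m s_m(L)+L$, which equals $K>0$ at $L=0$. This gives existence, uniqueness and the first two statements. The third follows from (5) and (6). ∎

Thus $L^\star$ can be found by bisection, with $O(N^2)$ operations per step.

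## 6. The Change of Measure Approach

### 6.1 The Tilted Channel

Fix a deterministic policy, an initial state and a client $m$. Let $\mathrm P$ be the true law of the system. Under the *tilted law* $\mathrm Q_m$, a transmission by a client $n\prec m$ fails with probability $q_n/q_m$, and every other transmission fails surely.

**Lemma 3.** Let $\omega$ be a history of $t$ slots with $\mathrm Q_m(\omega)>0$, in which client $n$ has $S_n$ deliveries. Then
$$
\mathrm P(\omega)\ \ge\ q_m^{\,t}\,\mathrm Q_m(\omega)\prod_{n\prec m}W_{mn}^{S_n}.
$$
Equality holds if $\omega$ schedules no client of order less than $a_m$.

*Proof.* We compute the likelihood ratio slot by slot. A failure of a client $n\prec m$ contributes $q_m$. A delivery for such a client contributes $(1-q_n)/(1-q_n/q_m)=q_mW_{mn}$. Any other client $m'$ contributes $q_{m'}\ge q_m$. ∎

We count interruptions with the next lemma.

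**Lemma 4.** Let $\rho>1$, $B\ge0$ and $a>0$ be constants, and let $1\le Z_0\le\dots\le Z_S$.

1. If $Z_{i+1}\le\rho Z_i+B\sqrt{Z_{i+1}}$ for all $i$, then $S\ge\log_\rho(Z_S/Z_0)-C$.
2. If $\rho Z_i\le Z_{i+1}+B\sqrt{Z_{i+1}}$ and $Z_{i+1}\ge Z_i+a$ for all $i$, then $S\le\log_\rho(Z_S/Z_0)+C$.

*Proof.* Put $w_i=\sqrt{Z_i}$ and $b=B/(\sqrt\rho-1)$.

In case 1 we have $w_{i+1}\le\sqrt\rho\,w_i+B$, that is, $w_{i+1}+b\le\sqrt\rho\,(w_i+b)$. Hence $w_S\le\rho^{S/2}(1+b)w_0$.

In case 2 we have $\sqrt\rho\,w_i\le w_{i+1}+B$, that is, $w_{i+1}-b\ge\sqrt\rho\,(w_i-b)$. Let $i_0=\lceil4b^2/a\rceil$. If $S\ge i_0$, then $w_{i_0}\ge2b$, so $w_S\ge\rho^{(S-i_0)/2}w_0/2$. If $S<i_0$, there is nothing to prove. ∎

### 6.2 Forced Interruptions

By Jensen's inequality, $J(\pi,\mathbf x)$ is at least the upper limit of the expected time average of $c(Y(t))$. Under every stationary policy, the state $(\tau_1,\dots,\tau_N)$ is reachable from every state, so the MDP is unichain. A finite unichain MDP has a deterministic stationary policy that minimizes the expected average cost over all policies [9, Theorem 8.4.5].

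For the rest of Section 6, we run this policy from its stationary distribution and define $L$ by $\mathrm E\,c(Y(t))=\epsilon^L$. Then $J^\star\ge\epsilon^L$, and our task is to bound $L$ from above. Since $L^\star>0$, we may assume that $L$ is large enough.

For integers $0\le y\le\tau_n$, define $\varphi_n(y)\ge0$ by $\mathrm P(Y_n(t)\ge y)=\epsilon^{\varphi_n(y)}$. Clearly $\varphi_n(\tau_n)\ge L$. Each slot passes without a delivery for client $n$ with conditional probability at least $q_n$, so
$$
\varphi_n(y)+a_n(\tau_n-y)\ge L. \tag{7}
$$
Taking $y=0$ gives $L\le K$.

Let $\Psi(z)=z+\Gamma\ln(1+z)$. Call $\sigma$ an *allowance* for client $n$, with constant $C_0$, if $0\le\sigma\le a_n\tau_n-L$ and
$$
\Psi(\varphi_n(y))\ge a_ny-\sigma-C_0\qquad(0\le y\le\tau_n). \tag{8}
$$

**Lemma 5.** Fix $m$, and suppose that each $n\prec m$ has an allowance $\sigma_n$ with constant $C_0$. Let $d_0=\lfloor L/(4a_m)\rfloor$ and $0\le\varphi\le L/4$. Let $\mathrm Q$ be a law on histories obeying (2) such that
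$$
\mathrm Q(Y_n(t)\ge y)\le\epsilon^{\varphi_n(y)-\varphi-a_mt}\qquad(n\prec m,\ 0\le t\le d_0,\ 0\le y\le\tau_n). \tag{9}
$$
If $L$ is large enough, then with $\mathrm Q$-probability at least $1/2$, every $n\prec m$ has at least
$$
\bar S_n=\log_{\rho_{mn}}\frac{1+L/(1+\sigma_n)}{1+\varphi}-C \tag{10}
$$
deliveries in slots $0,\dots,d_0-1$.

*Proof.* For $0\le t\le d_0$, put $z_t=\varphi+a_mt\le L/2$ and $\mu_t=\lambda_0^{-1}\ln(4N(1+t)^2)$. Since $t\le z_t/a_m$, there is a constant $B$ with
$$
\Psi(z_t+\mu_t)+C_0\le z_t+B\sqrt{1+z_t}.
$$
For large $L$ the right side is at most $L$. Therefore
$$
y=\big\lceil(\sigma_n+z_t+B\sqrt{1+z_t})/a_n\big\rceil\le\tau_n .
$$
By (8) and the monotonicity of $\Psi$, we have $\varphi_n(y)\ge z_t+\mu_t$. Then (9) gives $\mathrm Q(Y_n(t)\ge y)\le1/(4N(1+t)^2)$. By a union bound, with probability at least $1/2$,
$$
Y_n(t)<\tau_n\quad\text{and}\quad a_nY_n(t)\le\sigma_n+z_t+B\sqrt{1+z_t}
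$$
for all $n\prec m$ and $t\le d_0$.

On this event, fix $n\prec m$. Let $t_1<\dots<t_S$ be its delivery slots before $d_0$, and set $t_0=0$, $t_{S+1}=d_0$ and $Z_i=1+\sigma_n+z_{t_i}$. As $Y_n$ stays below $\tau_n$, we have $Y_n(t_{i+1})\ge t_{i+1}-t_i-1$. Hence
$$
\frac{a_n}{a_m}(Z_{i+1}-Z_i)\le Z_{i+1}+(B+a_n)\sqrt{Z_{i+1}} .
$$
This rearranges to $Z_{i+1}\le\rho_{mn}Z_i+C\sqrt{Z_{i+1}}$. Finally, $Z_0\le(1+\sigma_n)(1+\varphi)$, and $Z_{S+1}\ge(1+\sigma_n+L)/8$ once $L\ge8a_m$. Statement 1 of Lemma 4 completes the proof. ∎

### 6.3 The Lower Bound

**Theorem 1.** For all $\theta>0$, all $\epsilon\le\epsilon_0$, all thresholds and every policy $\pi$,
$$
J(\pi,\mathbf x)\ge\epsilon^{L^\star+C\delta(K)} .
$$

*Proof.* We assume here that the orders are distinct. The other case is in Appendix A. Let $s_m$ and $h_m$ be given by (5) for the present $L$. We prove by induction on $m$ that
$$
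\Psi(\varphi_m(y))\ge a_my-s_m-C\qquad(0\le y\le\tau_m). \tag{11}
$$
Since $L\le K$ and $h_m\ge0$, this makes $s_m^+$ an allowance for client $m$.

Fix $y$, and put $\varphi=\varphi_m(y)$ and $d=\tau_m-y$. By (5), inequality (11) is the same as
$$
\varphi+a_md+\Gamma\ln(1+\varphi)\ge L+h_m(L)-C. \tag{12}
$$
If $\varphi>L/4$, this follows from (6) and (7).

Suppose that $\varphi\le L/4$. Then $d\ge d_0$ by (7). Let $\mathrm Q$ draw $Y(0)$ from the stationary distribution conditioned on $Y_m(0)\ge y$, and then follow $\mathrm Q_m$. By Lemma 3, each history $\omega$ of $t$ slots, including its initial state, satisfies
$$
\mathrm P(\omega)\ge\epsilon^{\varphi+a_mt}\,\mathrm Q(\omega)\prod_{n\prec m}W_{mn}^{S_n}.
$$
As $W_{mn}>1$ and $\mathrm P$ is stationary, this implies (9). By the induction hypothesis, Lemma 5 applies with $\sigma_n=s_n^+$. Under $\mathrm Q$, client $m$ is surely late at time $d$. Using (4) and (10), we obtain
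$$
\epsilon^L\ \ge\ \mathrm P(Y_m(d)=\tau_m)\ \ge\ \tfrac12\,\epsilon^{\varphi+a_md}\prod_{n\prec m}W_{mn}^{\bar S_n}\ \ge\ \epsilon^{\varphi+a_md-h_m(L)+\Gamma\ln(1+\varphi)+C}.
$$
This is (12), and the induction is complete.

Taking $y=0$ in (11) gives $s_m\ge-C$ for every $m$. By Lemma 2, $L\le L^\star+C$. ∎

The proof bounds the long-run average number of late clients. The penalty is therefore present for the risk-neutral cost as well.

## 7. Near-Optimal Policies

### 7.1 The WLG Policy

In this section $L=L^\star$, so all $s_n\ge0$. Define
$$
u_n(t)=a_nY_n(t)-s_n,\qquad \psi_n(u)=u+\kappa_n\ln(1+u^+),
$$
where $\kappa_n=(N-n)D$ and $D=\Gamma+1+2/\lambda_0$. The *weighted-least-time-to-go (WLG)* policy schedules the client with the largest index $\psi_n(u_n(t))$, breaking ties toward the smallest $n$. It is stationary and needs $O(N)$ operations per slot.

The name comes from the identity
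$$
u_n=L+h_n(L)-a_n(\tau_n-Y_n).
$$
Up to logarithmic corrections, the policy serves the client with the least time to go, weighted by its order. Client $n$ is late exactly when $u_n$ takes its largest value,
$$
\bar u_n=L+h_n(L)\le(1+\Gamma)L.
$$

### 7.2 The First Late Client

**Lemma 6.** Let $U\ge0$ be a constant. Run WLG from a state with $u_n(0)\le U$ for all $n$, and let $\zeta$ be the first time at which some client is late. Then for all $t\ge0$:

1. $\mathrm P(u_m(t)=u,\ \zeta\ge t)\le\epsilon^{u-h_m(u)-C\delta(u)}$ for all $m$ and $u\ge0$.
2. $\mathrm P(\zeta=t)\le\epsilon^{L-C\delta(K)}$.

*Proof.* Statement 2 follows from statement 1 by taking $u=\bar u_m$, applying (6), and summing over $m$. We prove statement 1 by downward induction on $m$. We may assume that $u>U$ and that $u$ is a possible value of $u_m$.

*Step 1: clients $m'>m$ are rarely served while $u_m$ is large.* For $m'>m$, the induction hypothesis bounds the probability of each value $u'\ge0$ by $\epsilon^{u'-(\Gamma+1)\ln(1+u')-C}$. Write $u'=w+\xi$ with $w,\xi\ge0$. We have $\ln(1+u')\le\ln(1+w)+\ln(1+\xi)$ and $\xi-(\Gamma+1)\ln(1+\xi)\ge\xi/2-C$. Summing a geometric series gives
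$$
\mathrm P(u_{m'}(t')\ge w,\ \zeta\ge t')\le\epsilon^{w-(\Gamma+1)\ln(1+w)-C}\qquad(w\ge0). \tag{13}
$$

Suppose that $u_m(t')=v\ge0$ and that a client $m'>m$ is scheduled in slot $t'$. Put $w=v+D\ln(1+v)$. Since $1+w\le(1+D)(1+v)$ and $\kappa_{m'}+D\le\kappa_m$,
$$
\psi_{m'}(w)-C_1\le\psi_m(v)\le\psi_{m'}(u_{m'}(t')),\qquad C_1=\kappa_1\ln(1+D).
$$
The slope of $\psi_{m'}$ is at least $1$, so $u_{m'}(t')\ge w-C_1$. By (13) and the choice of $D$,
$$
\mathrm P\big(u_m(t')=v,\ \text{some } m'>m \text{ is scheduled in slot } t',\ \zeta\ge t'\big)\le\frac{\epsilon^{v-C}}{(1+v)^2}. \tag{14}
$$
When $w<C_1$, the value $v$ is bounded and (14) is trivial. When $m=N$, the event is empty.

*Step 2: a run in which only clients $n\le m$ are served.* Let $j_0=\lfloor(u-U)/a_m\rfloor$. For $0\le j\le\min\{j_0,t\}$, let $E_j$ be the event that

- $u_m(t-j)=u-ja_m$, and
- in slots $t-j,\dots,t-1$, only clients $n\le m$ are scheduled and client $m$ has no delivery.

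We claim that
$$
\mathrm P(E_j\mid\text{history up to time } t-j)\le\epsilon^{ja_m-h_m(u)-C\delta(u)}. \tag{15}
$$

On $E_j$, let $t_0<\dots<t_S$ be the slots of the run in which a given client $n<m$ has a delivery, if there are any. Put $z_i=u_m(t_i)\in[0,u]$. Client $n$ has the largest index in slot $t_{i+1}$, so $\psi_n(u_n(t_{i+1}))\ge z_{i+1}$. This implies
$$
u_n(t_{i+1})\ge z_{i+1}-\kappa_1\ln(1+z_{i+1}).
$$
On the other hand, $u_n(t_{i+1})\le a_n(t_{i+1}-t_i)-s_n$. Therefore
$$
\frac{a_n}{a_m}(z_{i+1}-z_i)\ge s_n+z_{i+1}-\kappa_1\ln(1+z_{i+1}). \tag{16}
$$

For $n\prec m$, put $Z_i=1+s_n+z_i$. Then (16) gives $\rho_{mn}Z_i\le Z_{i+1}+C\sqrt{Z_{i+1}}$, and also $Z_{i+1}\ge Z_i+a_m$. By statement 2 of Lemma 4, the number of deliveries for client $n$ in the run is at most
$$
\log_{\rho_{mn}}\Big(1+\frac u{1+s_n}\Big)+C. \tag{17}
$$
If $r_m=0$, every history of the run in $E_j$ satisfies Lemma 3 with equality. Summing over these histories and using (4) and (17) proves (15). The case $r_m>0$ is in Appendix A.

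*Step 3: combining the estimates.* Suppose that $u_m(t)=u$ and $\zeta\ge t$. We have $u_m\le U$ both at time $0$ and just after each delivery for client $m$. In every other slot before $\zeta$, it increases by exactly $a_m$. Hence $t\ge j_0$, and $u_m(t-j)=u-ja_m$ for all $j\le j_0$.

Take the largest $j\le j_0$ for which $E_j$ holds. Either $j=j_0$, or the event in (14) occurs with $t'=t-j-1$ and $v=v_j:=u-(j+1)a_m\ge0$. By (14) and (15),
$$
\mathrm P(u_m(t)=u,\ \zeta\ge t)\le\epsilon^{-h_m(u)-C\delta(u)}\Big(\epsilon^{j_0a_m}+\sum_{j<j_0}\frac{\epsilon^{v_j+ja_m}}{(1+v_j)^2}\Big).
$$
Here $j_0a_m\ge u-U-a_m$ and $v_j+ja_m=u-a_m$. The $v_j$ are spaced by $a_m$, so $\sum_j(1+v_j)^{-2}\le C$. This proves statement 1. ∎

### 7.3 Recovery and the Risk-Sensitive Cost

Under Assumption 1, fix a constant integer $H\ge N$ such that
$$
\sum_{j<N}\binom Hje^{N\theta j}\beta^{H-j}\le\frac12. \tag{18}
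$$
A block of $H$ slots is *good* if it contains at least $N$ deliveries. A *recovery* consists of consecutive blocks, up to and including the first good one.

**Lemma 7.** Let Assumption 1 hold, and let $L$ be large enough. Under WLG, a recovery started in any state ends almost surely, and:

1. The expectation of $\exp(\theta\sum_t c(Y(t)))$, with the sum over its slots, is at most $A:=2e^{N\theta H}$.
2. It ends in a state with $u_n\le U:=\psi_1(a_1H)+a_1H$ for all $n$.

*Proof.* Let $f(\mathbf y)$ be the client scheduled in state $\mathbf y$. We first show that
$$
e^{\theta c(\mathbf y)}q_{f(\mathbf y)}\le\beta .
$$
This is clear if no client is late. Otherwise, let $m$ be the smallest late client. Its index is at least $L+\kappa_m\ln(1+L)$. The index of any $m'>m$ is at most
$$
\psi_{m'}(\bar u_{m'})\le L+(\Gamma+\kappa_{m'})\ln(1+L)+C.
$$
This is smaller for large $L$, because $\kappa_m-\kappa_{m'}\ge\Gamma+1$. So $f(\mathbf y)\le m$, while $c(\mathbf y)\le N-m+1$, and the inequality follows.

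Now weight each slot by its probability times $e^{\theta c}$. A failure has weight at most $\beta$, and a delivery has weight at most $e^{N\theta}$. By (18), the outcomes that make a block bad have total weight at most $1/2$, and hence probability at most $1/2$. The good outcomes have total weight at most $e^{N\theta H}$. Summing over the number of bad blocks gives statement 1.

For statement 2, consider the good block. If every client has a delivery in it, then all $u_n\le a_1H$ at its end. Otherwise some client has two deliveries. At the second one, its index is the largest and is at most $\psi_1(a_1H)$. So all $u_n\le\psi_1(a_1H)$ at that time, and each grows by at most $a_1H$ before the block ends. ∎

**Theorem 2.** Under Assumption 1, for all $\epsilon\le\epsilon_0$ and all thresholds,
$$
\epsilon^{L^\star+C\delta(K)}\le J^\star\le J(\mathrm{WLG},\mathbf x)\le\epsilon^{L^\star-C\delta(K)} .
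$$
In particular, for fixed distinct reliabilities, WLG is within a constant factor of optimal for all thresholds.

*Proof.* The lower bound is Theorem 1. Let $\nu=\epsilon^{L-C\delta(K)}$ be the bound in statement 2 of Lemma 6, with $U$ from Lemma 7, and put $\mu=4A\nu$. If $L$ is bounded by a constant, or if $\mu>1$, the trivial bound $J\le N$ suffices. Otherwise, from the end of any recovery,
$$
\mathrm E\,e^{-\mu\zeta}\le\frac{\nu}{1-e^{-\mu}}\le\frac{2\nu}{\mu}=\frac1{2A}.
$$

Start recovery $0$ at time $0$. After recovery $i-1$ ends, wait the $\zeta_i$ slots until some client is late, and then start recovery $i$. The waiting slots cost nothing. Let $R_i$ be the exponential cost of recovery $i$, as in Lemma 7.

If recovery $j$ is the last to begin before time $T$, then $\zeta_1+\dots+\zeta_j\le T$. Hence
$$
\exp\Big(\theta\sum_{t<T}c(Y(t))\Big)\le e^{\mu T}\sum_{j\ge0}R_0\prod_{i=1}^{j}e^{-\mu\zeta_i}R_i .
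$$
By the strong Markov property, the right side has expectation at most $e^{\mu T}\sum_jA2^{-j}=2Ae^{\mu T}$. Thus $J(\mathrm{WLG},\mathbf x)\le\mu/\theta$. ∎

The analysis used only that all $s_n\ge0$. So the policy may be built from any $L\in[(L^\star-1)^+,L^\star]$, with the same guarantee.

## 8. The Sharing Penalty

### 8.1 N Clients with Matched Thresholds

Call the thresholds *matched at level* $k\ge3$ if $\tau_n=\lceil k/a_n\rceil$ for all $n$. Each client, given the channel to itself, is then late with probability $q_n^{\tau_n}=\epsilon^{k+O(1)}$.

**Theorem 3.** Let the orders be distinct, let Assumption 1 hold, and let the thresholds be matched at level $k$.

1. With $\gamma=\sum_{n<N}\gamma_{Nn}>N-1$,
$$
J^\star=\epsilon^{k+O(1)}\Big(\frac k{\ln k}\Big)^{\gamma}.
$$
2. As $\epsilon\to0$, every limit point of $\ln J^\star/\ln\epsilon$ equals
$$
k-\Big(\sum_{n<N}\frac{a_N}{\ln\frac{a_n}{a_n-a_N}}\Big)\ln\frac k{\ln k}+O(1).
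$$

Both statements also hold for the cost of WLG.

*Proof.* We show that $L^\star=L+O(1)$, where $L=k-G_N\ln(k/\ln k)$. We may assume that $k$ is large enough, so that $k/2\le L\le k$.

For $m<N$, Lemma 1 gives $G_N-G_m\ge g_{Nm}\ge a_N/\ln\rho_{Nm}$, which is a positive constant. By (5) and (6),
$$
G_N\ln\frac k{\ln k}-G_m\ln(1+k)\le s_m(L)\le a_1+\Gamma\ln k .
$$
So $s_m(L)=\Theta(\ln k)$ for all $m<N$. Substituting in (5) gives $h_N(L)=G_N\ln(k/\ln k)+O(1)$, and hence $s_N(L)=O(1)$. By Lemma 2, $L^\star=L+O(1)$.

Statement 1 now follows from Theorem 2, since $\gamma=\lambda G_N$. Statement 2 follows because $g_{Nn}\to a_N/\ln\rho_{Nn}$ as $\epsilon\to0$, by Lemma 1. ∎

### 8.2 The Two-Client Scenario

Let $N=2$, $q_1<q_2$ and $\Delta=\tau_2-\tau_1\ge1$. The MLG policy of [5] schedules client 2 if $\tau_2-Y_2\le\tau_1-Y_1$ or $Y=(0,\Delta-1)$, and schedules client 1 otherwise.

**Lemma 8.** $J(\mathrm{MLG},\mathbf x)\ge q_2^{\tau_1+1}/(\tau_2+1)$.

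*Proof.* MLG schedules client 2 only when $Y_2\ge\Delta-1$. So, from any state, client 2 is late within $\tau_2$ slots unless one of its next $\tau_1+1$ transmissions succeeds. The expected sum of $c(Y(t))$ over any $\tau_2+1$ consecutive times is therefore at least $q_2^{\tau_1+1}$. Jensen's inequality gives the claim. ∎

For example, take $(q_1,q_2)=(\epsilon^2,\epsilon)$ and $(\tau_1,\tau_2)=(j,2j)$ with $j\ge2$. Either client alone has exponent $2j$. By Theorem 3, the best exponent of the shared system as $\epsilon\to0$ is
$$
2j-\log_2j+\log_2\log_2j+O(1).
$$
By Lemma 8, the exponent of MLG is at most $j+1$.

Now fix any $q_1<q_2$ satisfying Assumption 1, and use matched thresholds. Theorem 3 and Lemma 8 show that the ratio of the MLG cost to the optimal cost grows exponentially in $k$. This is consistent with [5, Theorem 3], where the thresholds are fixed before $\epsilon\to0$. It shows that the convergence there cannot be uniform in the thresholds.

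The table gives the power $\gamma$ for several pairs of channels.

| Reliabilities $(1-q_1,\,1-q_2)$ | Spacing $\rho_{21}$ | Price $W_{21}$ | Power $\gamma$ |
|---|---|---|---|
| $(0.8,\ 0.6)$ | 2.32 | 4 | 1.65 |
| $(0.99,\ 0.9)$ | 2 | 11 | 3.46 |
| $(0.999,\ 0.99)$ | 3 | 111 | 4.29 |
| $(0.999,\ 0.9)$ | 1.5 | 10.09 | 5.70 |

## 9. Conclusions

For a fixed number of clients with distinct reliabilities and a subcritical risk parameter, we have determined the optimal inter-delivery cost up to a constant factor for all thresholds. An index policy attains it. With unequal orders and matched thresholds, the one-slot loss of [5] is replaced by a logarithmic loss that no policy avoids, and we have found its exact coefficient.

We have not determined the leading constant of the cost. Our estimates are not uniform in $N$, or as two distinct orders approach each other. When some reliabilities coincide, a polylogarithmic factor remains between the bounds.

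## Appendix A. Clients of Equal Reliability

Throughout this appendix, $\delta(u)=\ln\ln(u+16)>1$.

### A.1 Proof of Theorem 1

We work in the setting of Section 6.2, with $L$ large enough. By (7), $\sigma_n=a_n\tau_n-L$ is an allowance for client $n$. Fix $m$, and put
$$
r=r_m,\qquad d=\tau_m\ge L/a_m,\qquad \eta=\frac{1-\epsilon_0^{a_N}}{\ln L}.
$$

Generate the channel from independent uniform variables $V_t\in[0,1]$, so that a scheduled client $n$ succeeds exactly when $V_t>q_n$. Call slot $t$ *special* if $V_t>1-\eta$. A special slot yields a delivery whichever client is scheduled. Histories now also record which slots are special.

For each $r$-element set $I\subseteq\{0,\dots,d-1\}$, let $F_I$ be the event that

- the special slots before $d$ are exactly those in $I$, and
- in the other slots before $d$, only clients $n\prec m$ have deliveries.

These events are disjoint. On $F_I$, one of the $r+1$ clients $m-r,\dots,m$ has no delivery. Its threshold is at most $d$, so it is late at time $d$. Hence
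$$
\epsilon^L\ge\sum_I\mathrm P(F_I). \tag{19}
$$

Let $\mathrm Q^I$ start from the stationary distribution and make the slots of $I$ special. The other slots are non-special and follow $\mathrm Q_m$. Then $\mathrm Q^I(F_I)=1$. In the likelihood ratio of $\mathrm P$ to $\mathrm Q^I$, a special slot contributes $\eta$ and a failure contributes at least $q_m$. A non-special delivery for $n\prec m$ contributes $q_mW_n'$, where
$$
W_n'=\frac{1-q_n-\eta}{q_m-q_n}\ge\max\Big\{1,\ W_{mn}\Big(1-\frac1{\ln L}\Big)\Big\}.
$$

Define $\varphi$ by $\epsilon^\varphi=\eta^r$. Then $0\le\varphi\le C\delta(L)\le L/4$, and $\mathrm Q^I$ satisfies (9). By Lemma 5, with $\mathrm Q^I$-probability at least $1/2$, each $n\prec m$ has at least $(\bar S_n-r)^+$ non-special deliveries. Since $(\bar S_n-r)^+\le C\ln L$, we have
$$
(W'_n)^{(\bar S_n-r)^+}\ge\epsilon^CW_{mn}^{\bar S_n},
$$
and so
$$
\mathrm P(F_I)\ge\epsilon^{\varphi+a_m\tau_m+C}\prod_{n\prec m}W_{mn}^{\bar S_n}.
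$$
There are $\binom dr\ge\epsilon^C(1+L)^r$ sets $I$. Thus (4), (10) and (19) give
$$
a_m\tau_m-L\ \ge\ \sum_{n\prec m}g_{mn}\ln\Big(1+\frac L{1+\sigma_n}\Big)+\frac{r_m}\lambda\ln(1+L)-C\delta(L).
$$

Finally, $\sigma_n=s_n+h_n(L)$, so
$$
1+\sigma_n\le(1+s_n^+)\big(1+\Gamma\ln(1+L)\big).
$$
Replacing $\sigma_n$ by $s_n^+$ therefore increases the sum by at most $C\delta(L)$. It follows that $s_m(L)\ge-C\delta(L)$ for all $m$. Since $L\le K$, Lemma 2 gives $L\le L^\star+C\delta(K)$. ∎

### A.2 Proof of (15)

Let $n<m$ have the same order as $m$. Then (16) gives $z_i\le\kappa_1\ln(1+z_{i+1})$. Call the value of $u_m$ in a slot of the run its *level*. The last delivery for client $n$ has level at most $u$. The one before it has level at most $\kappa_1\ln(1+u)$, and all earlier ones have level at most $C\delta(u)$.

The levels of the slots are fixed, nonnegative and spaced by $a_m$. So client $n$ has at most $C\delta(u)$ deliveries in the run, and the number of possible sets of its delivery slots is at most
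$$
C(1+u)\cdot\ln(u+16)\cdot2^{C\delta(u)}\le(1+u)\,\epsilon^{-C\delta(u)} .
$$

Fix such a set for each of the $r_m$ clients concerned. Modify $\mathrm Q_m$ so that each of them, when scheduled, succeeds exactly in the slots of its set. In the equality of Lemma 3, each such delivery adds a factor $(1-q_m)/q_m\le\epsilon^{-a_m}$. By (17) and (4), the histories in $E_j$ with these delivery sets have total conditional probability at most
$$
\epsilon^{ja_m-C\delta(u)}\prod_{n\prec m}\Big(1+\frac u{1+s_n}\Big)^{\gamma_{mn}} .
$$
Summing over the at most $(1+u)^{r_m}\epsilon^{-C\delta(u)}$ choices of sets, and recalling (5), gives (15). ∎
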